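# Learning tensor products of rotations with little regret

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online prediction when $k$ unknown rotations, of dimensions $n_1\ge\dots\ge n_k\ge2$, act on the $k$ modes of a tensor. The examples are arbitrary pairs of unit tensors and the loss is half the squared distance. We show that the minimax expected regret over $T$ trials is, up to absolute constants,
$$\min\{T,\sqrt{DT}\},\qquad\text{where } D=\sum_{i=1}^k n_i\ln(1+i).$$
Thus the regret depends essentially on the sum of the dimensions, although the tensors have $\prod_i n_i$ entries and the rotations have about $\frac12\sum_i n_i^2$ parameters. Our algorithm, which is not computationally efficient, regularizes with the information that a constant number of random vectors per mode would reveal about the rotations. For a single rotation of $\mathbb R^n$, $n\ge6$, acting on tensors of order $k$ or on spherical harmonics of degree $k$, the minimax regret is $\min\{T,\,n\sqrt{T\ln(1+k/n)}\}$ up to a factor $O(\sqrt{\ln n})$.

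**Keywords** Rotations · Tensor products · Online learning · Regret bounds · Mutual information · Minimax

## 1 Introduction

Rotations are often observed through their action on objects other than vectors. A change of basis in each mode transforms a multiway array by a Kronecker product. Local gates transform an entangled quantum state in the same way. A single rotation transforms moments, polynomials and spherical harmonics by its tensor powers.

The online problem for vectors was posed by Smith and Warmuth (2008) and solved by Hazan, Kale and Warmuth (2016). They showed that the optimal regret in $\mathbb R^n$ is of order $\sqrt{nT}$, so that a rotation is as easy to learn as a model with $n$ parameters rather than $n^2$. They also asked how uncertainty over rotations should be represented, since their Frobenius norm regularizer ignores the group structure. Later work gives bounds in terms of the best loss (Nie 2015), adaptive bounds on the spectral norm ball (Jiang et al. 2026), and a $\sqrt{nT\ln n}$ bound against a single quantum channel (Sarkar 2026). All of these use the fact that the loss is linear in the unknown matrix.

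For tensors the loss is a polynomial of degree $k$ in the unknowns, and the group structure becomes essential. Consider $k$ rotations of $\mathbb R^n$. Gradient descent on their Kronecker product has the regret bound $\sqrt{n^kT}$. Covering the parameter space, as is done for quantum circuits by Caro et al. (2022) and Raza et al. (2024), gives $\sqrt{n^2kT}$ up to logarithms, and so loses the saving from $n^2$ to $n$. We know of no better published bound for this problem.

In this paper we prove that the minimax regret is of order $\sqrt{nkT\ln(1+k)}$ once $T\ge nk\ln(1+k)$. By comparison, if each trial involves only one of the rotations acting on a vector, then gradient descent has regret $\sqrt{nkT}$. Letting all the rotations act at once on arbitrary tensors therefore costs only a further factor of order $\sqrt{\ln(1+k)}$, and this factor is necessary.

### 1.1 Technical contributions

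The main new tool is a regularizer for distributions over rotations. Imagine that each rotation is applied to a few random vectors, which we call *probes*, and that the images are observed with noise. We regularize with the mutual information between the rotations and this observation. Its range is $O(D)$, because a constant number of vectors per mode is observed.

The difficulty is to show that so small an observation makes the regularizer strongly concave in the spectral norm of the whole tensor space, with a constant independent of $k$. If $m$ probes per mode are averaged in the usual way, then second moments can grow by a factor $1+2/m$ in each mode. This forces $m$ to grow with $k$, as it does in analyses of Kronecker sketches (e.g. Haselby et al. 2023). We instead *select* one probe in each mode, greedily, to maximize a signal-to-noise ratio. With a constant number of candidates, the selection loses nothing in expectation (Lemma 2), so the argument can be repeated over any number of modes.

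Several ingredients come from earlier work. The outer algorithm is Follow the Regularized Leader (see Shalev-Shwartz 2012). Bounding complexity through short random descriptions with unbiased estimators is the idea of Daniely and Granot (2019). Gaussian smoothing of multilinear forms is used by Latała (2006) and Aden-Ali (2025). The logarithm in our lower bound comes from the coin weighing construction of Lindström (1965).

### 1.2 Outline of paper

Section 2 states the problem. Section 3 gives the algorithm, its regret bound and a matching lower bound. Section 4 treats one rotation acting on all modes. Section 5 shows that the optimal total loss is of order $\min\{T,D\}$ when the examples are free of noise. Section 6 lists open problems. The Appendix determines the minimax regret for products of unitary matrices under the fidelity loss.

## 2 Preliminaries and problem statement

### 2.1 Notation

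Fix $n_1\ge\dots\ge n_k\ge2$, and let
$$V=\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_k},\qquad D=\sum_{i=1}^kn_i\ln(1+i).$$
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a matrix. The trace norm is $\|\cdot\|_{\rm tr}$. A *density matrix* is a positive semidefinite matrix of trace one. Relative entropy is denoted by $\mathrm{KL}$ and the imaginary unit by $\mathrm i$.

A *class* is a nonempty compact set $\mathcal K\subseteq\mathcal O(n_1)\times\dots\times\mathcal O(n_k)$ of tuples of orthogonal matrices. The *full class* is $\mathcal{SO}(n_1)\times\dots\times\mathcal{SO}(n_k)$. For $R=(R_1,\dots,R_k)\in\mathcal K$ and a probability distribution $\mu$ on $\mathcal K$, put
$$R^\otimes=R_1\otimes\dots\otimes R_k,\qquad W_\mu=\int R^\otimes\,d\mu(R).$$

### 2.2 Online learning of tensor products of rotations

In each trial $t=1,\dots,T$:

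1. The learner receives a unit tensor $x_t\in V$.
2. It predicts with a unit tensor $\hat y_t\in V$, possibly at random.
3. It receives a unit tensor $y_t\in V$ and incurs loss $\frac12\|\hat y_t-y_t\|^2=1-y_t^\top\hat y_t$.

The tensors need not be products of vectors. The regret against $\mathcal K$ is
$$\sum_{t=1}^T\mathrm E\left[\tfrac12\|\hat y_t-y_t\|^2\right]-L,\qquad\text{where } L=\min_{R\in\mathcal K}\sum_{t=1}^T\tfrac12\|R^\otimes x_t-y_t\|^2 .$$
The *minimax regret* is the infimum over algorithms of the supremum over example sequences.

### 2.3 Unitary matrices as rotations

Our lower bounds are easiest to describe with complex vectors. For $p=\lfloor n/2\rfloor$, let $J$ be the $n\times p$ matrix whose $a$-th column is $(e_{2a-1}-\mathrm i\,e_{2a})/\sqrt2$. Then $J^*J=I$ and $J^\top J=0$. For a $p\times p$ unitary matrix $U$, define
$$R_U=I+2\,\mathrm{Re}\left(J(U-I)J^*\right).$$
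This real matrix acts as $U$ on the range of $J$, as $\bar U$ on the range of $\bar J$, and as the identity on their orthogonal complement. Hence
$$R_U\in\mathcal{SO}(n),\qquad R_UJ=JU. \tag{1}$$

For complex vectors $w,w'$ with $w'^\top w=0$ we have
$$(\sqrt2\,\mathrm{Re}\,w')^\top(\sqrt2\,\mathrm{Re}\,w)=\mathrm{Re}(w'^*w). \tag{2}$$
In particular, if $\|w\|=1$ and $w^\top w=0$, then $\sqrt2\,\mathrm{Re}\,w$ is a unit vector.

## 3 The randomized algorithm and main theorem

### 3.1 The algorithm

Let $m=500$ and $\delta_i^2=\frac1{i(i+2)}$. These noise levels satisfy
$$1+\delta_i^{-2}=(1+i)^2,\qquad \prod_{i=1}^k(1+\delta_i^2)=\frac{2(k+1)}{k+2}<2. \tag{3}$$
For $i\le k$ and $j\le m$, let $g_{ij}$ and $h_{ij}$ be independent standard Gaussian vectors in $\mathbb R^{n_i}$. The $g_{ij}$ are the probes, and the *responses* of $R\in\mathcal K$ are
$$z_{ij}=R_i\,g_{ij}+\delta_i\,h_{ij}.$$
Let $P_R$ be the joint law of all probes and responses, and let $P_\mu=\int P_R\,d\mu(R)$. The regularizer is the mutual information
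$$\mathcal I(\mu)=\int\mathrm{KL}(P_R\|P_\mu)\,d\mu(R).$$
The probes serve only to define this function. The learner receives no information beyond the examples.

Write $\ell_t(\mu)=1-y_t^\top W_\mu x_t$ for the expected loss of a tuple drawn from $\mu$.

> **Algorithm 1** Follow the Probed Leader
>
> Input: a class $\mathcal K$ and a learning rate $\eta>0$
>
> For $t=1,\dots,T$:
>
> 1. Choose a distribution $\mu_t$ on $\mathcal K$ minimizing $F_t(\mu)=\eta\sum_{s<t}\ell_s(\mu)-\mathcal I(\mu)$
> 2. Draw $R$ from $\mu_t$
> 3. Receive $x_t$ and predict with $\hat y_t=R^\otimes x_t$
> 4. Receive $y_t$ and incur expected loss $\ell_t(\mu_t)$

The algorithm predicts with a member of the class, which it chooses before seeing the instance. We first bound the range of the regularizer.

**Lemma 1** *For every $\mu$ we have $0\le\mathcal I(\mu)\le mD$. The minimum in Algorithm 1 is attained.*

*Proof* For any law $Q$ of probes and responses, the chain rule gives
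$$\int\mathrm{KL}(P_R\|Q)\,d\mu(R)=\mathcal I(\mu)+\mathrm{KL}(P_\mu\|Q). \tag{4}$$
Let $Q_0$ be the law under which all the vectors are independent, with $g_{ij}\sim N(0,I)$ and $z_{ij}\sim N(0,(1+\delta_i^2)I)$. Since $\mathrm E\|R_ig_{ij}\|^2=n_i$, the formula for the relative entropy of Gaussians and (3) give
$$\mathrm{KL}(P_R\|Q_0)=m\sum_i\frac{n_i}2\ln(1+\delta_i^{-2})=mD$$
for every $R$. Therefore
$$\mathcal I(\mu)=mD-\mathrm{KL}(P_\mu\|Q_0), \tag{5}$$
which proves the bound.

The distributions on $\mathcal K$ form a weakly compact set. The map $\mu\mapsto P_\mu$ is weakly continuous and relative entropy is lower semicontinuous. By (5), $F_t$ is lower semicontinuous, so it attains its minimum. □

### 3.2 Analysis and main theorem

We begin with the selection step for one mode. The matrix $\sigma$ will describe a signal, and $\tau$ the fluctuations that hide it.

**Lemma 2** *Let $\sigma,\tau$ be $n\times n$ density matrices, let $\delta>0$, and let $g_1,\dots,g_m$ be independent standard Gaussian vectors, where $m=500$. Then*
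$$\mathrm E\left[\max_{j\le m}\frac{g_j^\top\sigma g_j}{g_j^\top\tau g_j+\delta^2}\right]\ge\frac1{1+\delta^2}.$$

*Proof* Put
$$Y_j=\frac{g_j^\top\tau g_j+\delta^2}{1+\delta^2},\qquad X_j=g_j^\top\sigma g_j-Y_j .$$
The $j$-th ratio equals $(1+X_j/Y_j)/(1+\delta^2)$. So we must show that $\mathrm E[\max_jX_j/Y_j]\ge0$.

We have $X_j=g_j^\top Hg_j-\operatorname{tr}H$ for the nonzero matrix $H=\sigma-\tau/(1+\delta^2)$. Diagonalizing $H$ gives
$$\mathrm EX_j=0,\qquad \mathrm EX_j^2=2\operatorname{tr}H^2,\qquad \mathrm EX_j^4=3(\mathrm EX_j^2)^2+48\operatorname{tr}H^4\le15(\mathrm EX_j^2)^2 .$$
Rescaling all the $X_j$ by one positive constant does not affect the claim, so assume $\mathrm EX_j^2=1$. Hölder's inequality gives $1\le(\mathrm E|X_1|)^{2/3}\,15^{1/3}$. As $X_1$ has mean zero, its positive part satisfies
$$(\mathrm EX_1^+)^2=\tfrac14(\mathrm E|X_1|)^2\ge\tfrac1{60}.$$
The variable $Y_1$ is a convex combination of the constant $1$ and of $\chi^2_1$ variables, so $\mathrm EY_1^2\le3$. The Cauchy–Schwarz inequality now gives
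$$\Pr(X_1>0)\ge\frac1{60},\qquad \mathrm E\frac{X_1^+}{Y_1}\ge\frac{(\mathrm EX_1^+)^2}{\mathrm E[X_1^+Y_1]}\ge\frac1{60\sqrt3}>0.009. \tag{6}$$

Let $\mathcal E$ be the event that all $X_j\le0$, so that $\Pr(\mathcal E)\le e^{-m/60}$. Let $\bar X$ and $\bar Y$ denote the averages over $j$. Outside $\mathcal E$ the maximum ratio is at least $X_1^+/Y_1$. On $\mathcal E$ we have $X_1^+=0$, and the maximum ratio is at least $\bar X/\bar Y$. Thus
$$\max_j\frac{X_j}{Y_j}\ge\frac{X_1^+}{Y_1}-1_{\mathcal E}\,\frac{|\bar X|}{\bar Y}. \tag{7}$$

The average $\bar Y$ is a convex combination of $1$ and of variables distributed as $\chi_m^2/m$. By convexity,
$$\mathrm E\bar Y^{-4}\le\frac{m^4}{(m-2)(m-4)(m-6)(m-8)}\le\left(\frac m{m-8}\right)^4 .$$
Hölder's inequality with exponents $4,2,4$ gives
$$\mathrm E\left[1_{\mathcal E}\frac{|\bar X|}{\bar Y}\right]\le e^{-m/240}\cdot\frac1{\sqrt m}\cdot\frac m{m-8}<0.006 .$$
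Together with (6) and (7), this proves the claim. □

No constant factor is lost in Lemma 2. This lets us apply it to all the modes in turn.

**Lemma 3** *Let $s\in V$ and let $\rho$ be a density matrix on $V$. One can select $u_i\in\{g_{i1},\dots,g_{im}\}$, as a function of the probes, so that with $K_i=u_iu_i^\top+\delta_i^2I$,*
$$\mathrm E\left[\frac{\big(s^\top(u_1\otimes\dots\otimes u_k)\big)^2}{\operatorname{tr}\big(\rho\,(K_1\otimes\dots\otimes K_k)\big)}\right]\ge\frac{\|s\|^2}2 .$$

*Proof* We select $u_1,u_2,\dots$ in order, with $u_i$ depending only on the probes of the first $i$ modes. Let
$$A_i=s^\top(u_1u_1^\top\otimes\dots\otimes u_iu_i^\top\otimes I)\,s,\qquad B_i=\operatorname{tr}\big(\rho\,(K_1\otimes\dots\otimes K_i\otimes I)\big),$$
where the identity acts on the remaining modes. Then $A_0=\|s\|^2$, $B_0=1$ and all $B_i>0$. The ratio in the lemma is $A_k/B_k$.

Condition on the probes of the first $i-1$ modes. The map
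$$K\mapsto s^\top(u_1u_1^\top\otimes\dots\otimes u_{i-1}u_{i-1}^\top\otimes K\otimes I)\,s$$
is linear on symmetric $n_i\times n_i$ matrices. It is nonnegative on positive semidefinite matrices and has value $A_{i-1}$ at the identity. It therefore equals $A_{i-1}\operatorname{tr}(\sigma K)$ for a density matrix $\sigma$, where we take $\sigma=I/n_i$ if $A_{i-1}=0$. In the same way, there is a density matrix $\tau$ such that
$$\operatorname{tr}\big(\rho\,(K_1\otimes\dots\otimes K_{i-1}\otimes K\otimes I)\big)=B_{i-1}\operatorname{tr}(\tau K).$$
Hence
$$\frac{A_i}{B_i}=\frac{A_{i-1}}{B_{i-1}}\cdot\frac{u_i^\top\sigma u_i}{u_i^\top\tau u_i+\delta_i^2}.$$

Let $u_i$ be the first probe of mode $i$ that maximizes the last factor. These probes are independent of the earlier ones, so Lemma 2 gives
$$\mathrm E[A_i/B_i]\ge\mathrm E[A_{i-1}/B_{i-1}]\,/\,(1+\delta_i^2).$$
The result follows from (3). □

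Next we show that the regularizer is strongly concave.

**Lemma 4** *For any distributions $\mu,\nu$ on $\mathcal K$,*
$$\mathcal I\left(\frac{\mu+\nu}2\right)-\frac{\mathcal I(\mu)+\mathcal I(\nu)}2\ge\frac{\|W_\mu-W_\nu\|^2}{16}.$$

*Proof* Let $\bar\mu=(\mu+\nu)/2$. By (5) and the chain rule, the left side equals
$$\Delta=\tfrac12\mathrm{KL}(P_\mu\|P_{\bar\mu})+\tfrac12\mathrm{KL}(P_\nu\|P_{\bar\mu}).$$
Given the probes $g$, let $p$ and $q$ be the densities of the responses under $P_\mu$ and $P_\nu$. Put $\bar p=(p+q)/2$ and $f=(p-q)/(p+q)$. The inequality $(1+f)\ln(1+f)+(1-f)\ln(1-f)\ge f^2$ gives the standard bound (Topsøe 2000)
$$\Delta\ge\tfrac12\,\mathrm E_g\int f^2\,\bar p. \tag{8}$$

Choose a unit tensor $y$ such that $s=(W_\mu-W_\nu)^\top y$ has norm $\|W_\mu-W_\nu\|$. Let
$$v_R=(R^\otimes)^\top y,\qquad \rho=\int v_Rv_R^\top\,d\bar\mu(R).$$
Each $v_R$ is a unit tensor, so $\rho$ is a density matrix. Select $u_1,\dots,u_k$ by Lemma 3, let $z_1,\dots,z_k$ be the responses to these probes, and consider the statistic
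$$S=y^\top(z_1\otimes\dots\otimes z_k).$$

Given $g$ and $R$, the $z_i$ are independent, with $\mathrm Ez_i=R_iu_i$ and $\mathrm Ez_iz_i^\top=R_iK_iR_i^\top$. Therefore
$$\mathrm E[S\mid g,R]=v_R^\top(u_1\otimes\dots\otimes u_k),\qquad \mathrm E[S^2\mid g,R]=v_R^\top(K_1\otimes\dots\otimes K_k)\,v_R .$$
We average over $R$, which is independent of $g$. In the notation of the previous proof, this gives
$$\left(\int S\,(p-q)\right)^2=A_k,\qquad\int S^2\,\bar p=B_k .$$
Since $p-q=2f\bar p$, the Cauchy–Schwarz inequality yields $A_k\le4B_k\int f^2\bar p$, as in the bound of Chapman and Robbins (1951). By (8) and Lemma 3,
$$\Delta\ge\tfrac18\,\mathrm E[A_k/B_k]\ge\|s\|^2/16 .\qquad□$$

We can now prove the main theorem. We state it for a slightly larger family of losses, which includes that of Sect. 2.2 by taking $M_t=y_tx_t^\top$.

**Theorem 1** *Let $\mathcal K$ be any class, and let $C>0$ be an upper bound on $\mathcal I$. Suppose the losses are $\ell_t(\mu)=1-\operatorname{tr}(M_t^\top W_\mu)$ with $\|M_t\|_{\rm tr}\le1$. Then Algorithm 1 with $\eta=\sqrt{C/(2T)}$ has regret at most $\sqrt{8CT}$. In particular, the choice $C=mD$ gives regret at most*
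$$64\sqrt{T\sum_{i=1}^kn_i\ln(1+i)}\,.$$

*Proof* Write $W_t=W_{\mu_t}$ and $F_t^*=F_t(\mu_t)$. The losses are affine in $\mu$, and $F_t((\mu+\mu_t)/2)\ge F_t^*$. So Lemma 4 gives, for every $\mu$,
$$F_t(\mu)-F_t^*\ge F_t(\mu)+F_t(\mu_t)-2F_t\left(\frac{\mu+\mu_t}2\right)\ge\frac{\|W_\mu-W_t\|^2}8. \tag{9}$$
With $r=\|W_\mu-W_t\|$ we have $\ell_t(\mu)\ge\ell_t(\mu_t)-r$. Since $r^2/8-\eta r\ge-2\eta^2$, it follows that
$$F_{t+1}^*\ge F_t^*+\eta\,\ell_t(\mu_t)-2\eta^2 .$$
Now $F_1^*\ge-C$. The regularizer vanishes on point masses, so $F_{T+1}^*\le\eta L$, where $L$ is the total loss of the best member of $\mathcal K$. Summing over the trials gives
$$\sum_{t=1}^T\ell_t(\mu_t)-L\le\frac C\eta+2\eta T=\sqrt{8CT}.$$
The last claim follows from Lemma 1 and $\sqrt{8m}<64$. □

### 3.3 Lower bounds on the regret

A *$\gamma$-tree of depth $d$* for $\mathcal K$ consists of unit tensors $x_q,y_q$ for $q=1,\dots,d$, where $y_q$ may depend on signs $b_1,\dots,b_{q-1}$. We require that for every $b\in\{\pm1\}^d$, some $R\in\mathcal K$ satisfies $b_q\,y_q^\top R^\otimes x_q\ge\gamma$ for all $q$.

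The next lemma is the random sign argument used by Hazan et al. (2016), applied to consecutive blocks of trials.

**Lemma 5** *If $\mathcal K$ has a $\gamma$-tree of depth $d$, then the minimax regret is at least $\frac\gamma2\sqrt{T\min\{T,d\}}$.*

*Proof* By truncating the tree we may assume $d\le T$. Split the trials into $d$ consecutive blocks, each of length at least $\lfloor T/d\rfloor\ge T/(2d)$. In trial $t$ of block $q$, present $(x_q,\epsilon_ty_q)$, where the $\epsilon_t$ are independent uniform signs. Let $Z_q$ be the sum of the signs in block $q$, and let $b_q$ be the sign of $Z_q$, with $b_q=1$ on a tie.

Every algorithm has expected loss $1$ in each trial. Some member of $\mathcal K$ has total loss at most $T-\gamma\sum_q|Z_q|$. By Khintchine's inequality (Haagerup 1982), a sum of $l$ uniform signs has expected absolute value at least $\sqrt{l/2}$. So the expected regret is at least $\gamma d\sqrt{T/(4d)}$.

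The examples were generated independently of the algorithm, so some fixed sequence forces this regret. □

The following is a form of the construction of Lindström (1965). We include its short proof.

**Lemma 6** *For every integer $h\ge0$ there are $1+h2^{h-1}$ pairs $\lambda_q\in\{\pm1\}^{2^h}$, $\phi_q\in\mathbb R^{2^h}$ such that $\lambda_q^\top\phi_q=1$, and $\lambda_r^\top\phi_q$ is an even integer whenever $r<q$.*

*Proof* Index the coordinates by the subsets of $\{1,\dots,h\}$. For each such subset $S$, put
$$c_S(\lambda)=\sum_{A\subseteq S}(-1)^{|A|}\lambda(A).$$
Say that $\lambda$ *depends on* $S$ if $\lambda(A)=\lambda(A\cap S)$ for all $A$. If $\lambda$ depends on $S'$ and $S\not\subseteq S'$, then the terms of $c_S(\lambda)$ cancel in pairs.

For $S\ne\emptyset$, the signs on the subsets of $S$ can be chosen freely. So for each $1\le j\le|S|$ there is a sign vector $\lambda_{S,j}$ that depends on $S$ and has $c_S(\lambda_{S,j})=2^j$. For $S=\emptyset$, take $j=0$ and the vector of ones. Let $\phi_{S,j}$ represent the linear functional $2^{-j}c_S$.

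List the sets by nondecreasing size, and for each set list $j$ in decreasing order. The inner product of $\phi_{S,j}$ with an earlier vector is then either $0$ or $2^{j'-j}$ with $j'>j$. The number of pairs is $1+\sum_S|S|=1+h2^{h-1}$. □

**Theorem 2** *The full class has a $1$-tree of depth at least $D/12$. For every $T\ge1$, its minimax regret lies between*
$$\tfrac17\min\{T,\sqrt{DT}\}\qquad\text{and}\qquad64\min\{T,\sqrt{DT}\}.$$

*Proof* Let $J_i$ be the matrix $J$ of Sect. 2.3 in dimension $n_i$. For $1\le a\le\lfloor n_1/2\rfloor$, let $k_a$ be the number of modes with $n_i\ge2a$, and let $2^{h_a}$ be the largest power of two not exceeding $k_a$. Apply Lemma 6 with $h=h_a$, numbering its coordinates $1,\dots,2^{h_a}$.

For each of the resulting pairs define $w_{a,q}=w_1\otimes\dots\otimes w_k$ as follows. For $i\le2^{h_a}$, the vector $w_i$ is the $a$-th column of $J_i$ if $\lambda_q(i)=1$, and the conjugate of that column otherwise. For $i>2^{h_a}$, it is the first column of $J_i$. By (2), $x_{a,q}=\sqrt2\,\mathrm{Re}\,w_{a,q}$ is a unit tensor.

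Also define a tuple of rotations $Q_{a,q}$. For $i\le2^{h_a}$, its $i$-th member rotates only the $a$-th coordinate plane, and multiplies the $a$-th column of $J_i$ by $e^{\mathrm i\pi\phi_q(i)}$. Its other members are identities. Then
$$Q_{a,q}^\otimes\,w_{a,r}=e^{\mathrm i\pi\lambda_r^\top\phi_q}\,w_{a,r},\qquad Q_{a,q}^\otimes\,w_{a',r}=w_{a',r}\quad\text{for }a'<a. \tag{10}$$
The second identity holds because $w_{a',r}$ involves only the planes numbered $1$ and $a'$.

Order the pairs $(a,q)$ lexicographically and renumber them $1,\dots,d$. By (10), we have $Q_q^\otimes x_q=-x_q$, and $Q_q^\otimes x_r=x_r$ for $r<q$. Given signs $b$, put $\beta_q=(1-b_q)/2$ and
$$R=Q_1^{\beta_1}\cdots Q_d^{\beta_d},\qquad y_q=\big(Q_1^{\beta_1}\cdots Q_{q-1}^{\beta_{q-1}}\big)^\otimes x_q .$$
Then $R^\otimes x_q=b_qy_q$ for all $q$, so this is a $1$-tree.

To bound its depth, note that
$$k_a\ln(1+k_a)\le2^{h_a+1}(h_a+1)\ln2\le4\,(1+h_a2^{h_a-1}).$$
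The second inequality is checked directly for $h_a\le2$, and follows from $(h+1)\ln2\le h$ for $h\ge3$. Hence
$$d\ge\frac14\sum_a\sum_{i\le k_a}\ln(1+i)=\frac14\sum_i\lfloor n_i/2\rfloor\ln(1+i)\ge\frac D{12}.$$

Lemma 5 gives the lower bound, since $2\sqrt{12}<7$. The upper bound follows from Theorem 1 and the trivial bound $2T$. □

## 4 One rotation acting on all modes

Now let all $n_i=n$, and compare against the tensor powers $R^{\otimes k}$ with $R\in\mathcal{SO}(n)$. The symmetric traceless tensors form an invariant subspace, which is the space of spherical harmonics of degree $k$.

The next theorem shows that the effective number of parameters of a rotation grows from $n$ for vectors to $n^2$ at order $k\approx n$. Up to a logarithm, it is $nk$ in between.

**Theorem 3** *There is an absolute constant $c>0$ such that for all $n\ge6$ and $k,T\ge1$, the minimax regret against $\{R^{\otimes k}:R\in\mathcal{SO}(n)\}$ lies between*
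$$c\,\min\left\{T,\ n\sqrt{T\ln(1+k/n)}\right\}\qquad\text{and}\qquad64\sqrt{T\,n\min\{n,k\}\ln(1+k)}.$$
*Both bounds also hold when examples and predictions are restricted to symmetric traceless tensors.*

Once the trivial upper bound $2T$ is included, the two bounds differ by a factor $O(\sqrt{\ln(1+\min\{n,k\})})$. They agree up to a constant when $k$ is bounded or $k\ge n^2$.

*Proof of the upper bound* Run Algorithm 1 on the class of tuples $(R,\dots,R)$. Its prediction stays in any invariant subspace that contains the instance. Lemma 1 gives $\mathcal I\le mnk\ln(1+k)$. By Theorem 1, it suffices to show also that $\mathcal I\le6n^2\ln(1+k)$.

Let $G$ and $Z$ be the $n\times mk$ matrices with columns $g_{ij}/\delta_i$ and $z_{ij}/\delta_i$. Under $P_R$, the matrix $Z-RG$ has independent standard Gaussian entries. Define $Q$ by keeping the law of $G$ and, given $G$, drawing the rows of $Z$ independently from $N(0,\Sigma)$, where $\Sigma=I+G^\top G/n$. Then
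$$\mathrm{KL}(P_R\|Q)=\tfrac12\,\mathrm E\left[\operatorname{tr}\big(\Sigma^{-1}(nI+G^\top G)\big)-nmk+n\ln\det\Sigma\right]=\tfrac n2\,\mathrm E\ln\det(I+GG^\top/n).$$
We have $\mathrm E\,GG^\top=m\sum_ii(i+2)\,I\preceq3mk^3I$. By (4) and the concavity of $\ln\det$,
$$\mathcal I\le\tfrac12n^2\ln(1+1500k^3)\le6n^2\ln(1+k).\qquad□$$

*Proof of the lower bound* We store signs in the entries of small Hermitian matrices, at several scales, and use the $k$-th power to amplify them.

Let $p=\lfloor n/2\rfloor$ and $q=\lfloor(p-1)/2\rfloor$, so that $q\ge n/9$. Choose orthonormal vectors $e_0,e_1,\dots,e_q,f_1,\dots,f_q$ in $\mathbb C^p$. Let $r=\min\{q,k\}$, and fix an $r$-regular bipartite graph between $e_1,\dots,e_q$ and $f_1,\dots,f_q$. Put
$$N=1+\lfloor\log_4(k/r)\rfloor,\qquad \kappa_s=4^{s-1}r\le k\quad(1\le s\le N).$$

The tree has one sign $b_{s,ij}$ for each scale $s$ and each edge $ij$, in order of increasing $s$. Its depth is $d=qrN$. If $k\le q$, then $d=qk\ge nk/9$. If $k>q$, then $d=q^2N$ and $\ln(1+k/n)\le3N$. In both cases
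$$d\ge n^2\ln(1+k/n)/243. \tag{11}$$

Given the signs, define
$$H_s=\frac1{8\kappa_s}\sum_{\text{edges }ij}b_{s,ij}\,(e_if_j^*+f_je_i^*),\qquad U_s=e^{\mathrm iH_s},\qquad U=U_1\cdots U_N .$$
Fix a scale $s$ and an edge $ij$, and let $a=(e_i+f_j)/\sqrt2$. For every $l$,
$$a^*H_la=\frac{b_{l,ij}}{8\kappa_l},\qquad\|H_la\|=\frac{\sqrt r}{8\kappa_l}.$$
Put $\theta=\kappa_s\sum_{l\ge s}a^*H_la$. Summing the geometric series shows that $b_{s,ij}\,\theta\in[\frac1{12},\frac16]$. We claim that
$$\left|a^*U_s\cdots U_Na-1-\mathrm i\sum_{l\ge s}a^*H_la\right|\le\frac12\Big(\sum_{l\ge s}\|H_la\|\Big)^2\le\frac1{72\kappa_s}. \tag{12}$$

The second inequality uses $r\le\kappa_s$. The first follows by downward induction on $s$. Indeed, with $B=U_{s+1}\cdots U_N$, write
$$U_sB-I=(U_s-I)+(B-I)+(U_s-I)(B-I).$$
The spectral theorem gives $|a^*(U_s-I-\mathrm iH_s)a|\le\frac12\|H_sa\|^2$ and $\|(U_s^{\pm1}-I)a\|\le\|H_sa\|$. Telescoping gives $\|(B-I)a\|\le\sum_{l>s}\|H_la\|$. The error bounds for the three terms add up to half the square of the sum, as claimed in (12).

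Now let
$$u=\sqrt{1-\kappa_s/k}\;e_0+\sqrt{\kappa_s/k}\;a,\qquad\zeta=u^*U_s\cdots U_Nu .$$
Every $U_l$ fixes $e_0$, so (12) gives $|\zeta-1-\mathrm i\theta/k|\le1/(72k)$. Since $|\theta|\le1/6$, it follows that $|\zeta-e^{\mathrm i\theta/k}|\le1/(36k)$. As $|\zeta|\le1$, we get $|\zeta^k-e^{\mathrm i\theta}|\le1/36$. Therefore
$$b_{s,ij}\,\mathrm{Im}\,\zeta^k\ge\sin\tfrac1{12}-\tfrac1{36}>\tfrac1{20}. \tag{13}$$

Finally, let $u'=e^{\mathrm i\pi/(2k)}U_1\cdots U_{s-1}u$, and take
$$x=\sqrt2\,\mathrm{Re}\big[(Ju)^{\otimes k}\big],\qquad y=\sqrt2\,\mathrm{Re}\big[(Ju')^{\otimes k}\big].$$
These unit tensors are symmetric, and they are traceless because $J^\top J=0$. The tensor $y$ depends only on signs of earlier scales. By (1) and (2),
$$y^\top R_U^{\otimes k}x=\mathrm{Re}\big[(u'^*Uu)^k\big]=\mathrm{Im}\,\zeta^k .$$
By (13), these pairs form a $\frac1{20}$-tree. Lemma 5 and (11) complete the proof. □

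## 5 Learning when there is a consistent product of rotations

The same algorithm adapts to sequences on which some member of the class has small loss. The argument is of the kind used for smooth losses by Srebro et al. (2010).

**Theorem 4** *For any class, any upper bound $C$ on $\mathcal I$ and any $\eta>0$, the mean predictions of Algorithm 1 satisfy*
$$\sum_{t=1}^T\tfrac12\|W_tx_t-y_t\|^2\le(1+4\eta)\left(L+\frac C\eta\right).$$
*For the full class, the minimax total loss of unit predictions on sequences with $L=0$ is $\Theta(\min\{T,D\})$. This order is achieved by a deterministic algorithm.*

*Proof* For a distribution $\mu$, put $r=\|W_\mu-W_t\|$ and $e=\|W_\mu x_t-y_t\|$. Since $\|W_\mu x_t\|\le1$, we have $\ell_t(\mu)\ge e^2/2$. By (9) and the Cauchy–Schwarz inequality,
$$F_{t+1}(\mu)-F_t^*\ge\frac{r^2}8+\frac{\eta e^2}2\ge\frac{(r+e)^2}{8+2/\eta}\ge\frac\eta{1+4\eta}\cdot\tfrac12\|W_tx_t-y_t\|^2 .$$
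Minimize over $\mu$, sum over $t$, and use $F_{T+1}^*-F_1^*\le\eta L+C$. This proves the first claim.

When $L=0$, take $\eta=1$ and predict with a unit tensor closest to $W_tx_t$. Its distance from $y_t$ is at most $2\|W_tx_t-y_t\|$. So the total loss is at most $\min\{2T,20mD\}$.

For the lower bound, take the tree of Theorem 2 and uniform signs $b$. Present the examples $(x_q,b_qy_q)$ in order, and repeat the last one if trials remain. This sequence has $L=0$, and every algorithm has expected loss $1$ in each of the first $\min\{T,d\}$ trials. □

## 6 Conclusions

We have determined the minimax regret for tensor products of rotations up to absolute constants, for all dimensions, numbers of modes and horizons. The information carried by a constant number of random probes per mode is a measure of uncertainty that achieves this regret. Three questions remain open.

The first is computation. Algorithm 1 optimizes over distributions on the class, and we claim no useful bound on its running time. We do not know the best regret achievable in time polynomial in the size of the tensors.

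The second concerns other representations. We expect that the lower bound in Theorem 3 is the true order, but we have not removed the logarithmic gap. The upper bound applies to every representation contained in the $k$-th tensor power, and it may be far from optimal for exterior powers.

The third concerns rotations that act in series, with known rotations inserted between them in each trial, as in a kinematic chain. Our proof uses the fact that the unknown rotations act on separate modes. We do not know whether a chain of fixed length has regret $\sqrt{nT}$ up to logarithms.

## Appendix: Products of unitary matrices under the fidelity loss

For quantum states the overall phase cannot be observed, and the usual loss is one minus the fidelity.

**Corollary 1** *Let examples and predictions be unit vectors in $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_k}$, with loss $1-|y_t^*\hat y_t|^2$. The minimax regret against all products $U_1\otimes\dots\otimes U_k$ of unitary matrices is $\Theta(\min\{T,\sqrt{DT}\})$.*

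*Proof* With $U=U_1\otimes\dots\otimes U_k$ we have
$$|y^*Ux|^2=(y\otimes\bar y)^*(U\otimes\bar U)(x\otimes\bar x).$$
Apply (1) in dimension $2n_i$ to each of the $2k$ factors. The right side becomes $\tilde y^*R^\otimes\tilde x$, where
$$R=(R_{U_1},R_{\bar U_1},\dots,R_{U_k},R_{\bar U_k})$$
and $\tilde x,\tilde y$ are complex unit tensors that do not depend on $U$. This number is real, so it equals $\operatorname{tr}(M^\top R^\otimes)$ for $M=\mathrm{Re}(\tilde y\tilde x^*)$. Moreover $\|M\|_{\rm tr}\le1$.

Run Algorithm 1 on the class of these tuples, and predict with $Ux_t$ for the tuple drawn. The parameter $D$ of this class is
$$\sum_i2n_i\big(\ln(2i)+\ln(2i+1)\big)\le8D,$$
so Theorem 1 and the trivial bound $T$ give the upper bound.

For the lower bound, halve all the angles $\pi\phi_q(i)$ in the proof of Theorem 2. By (10) and (2), we now have $Q_q^\otimes x_r=\pm x_r$ for $r<q$, and $Q_q^\otimes x_q\perp x_q$. Hence the product $R$ defined there maps $x_q$, up to sign, to $y_q^{b_q}$. Here $y_q^{+}$ and $y_q^{-}$ are orthonormal and depend only on the earlier signs.

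Use the blocks of Lemma 5, presenting $(x_q,y_q^{\epsilon_t})$. Every prediction has expected fidelity at most $1/2$, while $R$ has total fidelity $T/2+\frac12\sum_q|Z_q|$. The regret is therefore at least half the lower bound of Theorem 2. □
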